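# Conditioning Accept-Desirability models and the full set of AGM postulates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coussement, De Cooman and De Vos have shown that conditioning an Accept-Desirability model on an event obeys several of the AGM postulates for belief revision, but can violate two of them. In their abstract setting, and using the axiom of choice, we construct a revision operator that obeys all eight postulates and retains every statement that conditioning produces. It is defined for every model, with arbitrary assessments as new information. Subsets in classical probability and subspaces in finite-dimensional quantum probability are *smooth* events. When all events are smooth, the operator can be chosen to have exactly the lower previsions that conditioning gives, for every event that is inconsistent with the initial model; for the other events, the postulates prescribe expansion. We also determine when unmodified conditioning obeys the postulates, for all models of gambles and for closed convex sets of density operators in finite dimension. For a full conditional probability this happens if and only if at most one outcome has probability zero, which corrects an earlier claim.

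## 1. Introduction

The postulates of Alchourrón, Gärdenfors and Makinson (AGM) [1] describe how a set of propositions should change under new information. De Cooman [6] carried them over to general belief models, a class that includes the Accept-Desirability models of Quaeghebeur, De Cooman and Hermans [10]. These models record both which uncertain rewards a subject accepts and which ones she strictly prefers to the status quo.

Coussement, De Cooman and De Vos studied conditioning from this point of view, first for Desirability-Indifference models [4] and then for Accept-Desirability models [5]. Their main result [5, Proposition 8] is that revision by conditioning satisfies five of the eight postulates. The sixth postulate is set aside, because their operator only takes events as input. The fourth and the eighth fail in general, which they relate to dilation [11]. They also state that these two postulates are recovered for propositional models and for full conditional probabilities.

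They conclude with a choice: either the two postulates or the conditioning rule has to go. Keeping only the postulates is easy, since one can discard all initial beliefs whenever there is a conflict. We ask how much of conditioning can be kept along with them.

Sections 2 to 4 recall the models, the events and the postulates. Section 5 contains our main result, Theorem 4. With no assumptions on options or events beyond those in [5], it gives an operator that satisfies all eight postulates, for all models and all input assessments, and that is always at least as resolved as conditioning. For smooth events, it changes the conditional lower previsions only where the fourth postulate dictates a change. Three counterexamples show that natural strengthenings of this theorem are false.

We then ask when conditioning needs no modification. Section 6 answers this for all models of gambles. It follows that the claim about full conditional probabilities in [5, Proposition 23] holds only when at most one outcome has probability zero. Section 7 gives the answer for closed convex sets of density operators in finite dimension, where the quantum counterpart of the propositional result turns out to fail. Section 8 concludes, and the proofs are collected in the Appendix.

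## 2. Accept-Desirability models

### 2.1. Models and inference

A subject, called You, makes statements about *options*, which are elements of a real linear space $\mathcal U$. This space has a vector preorder $\ge$ and a *unit option* $\mathbf 1$. We assume that $\mathbf 1\ge0$, that $-\mathbf 1\not\ge0$, and that every option is dominated by a positive multiple of $\mathbf 1$. The *background* is the pair $V=(\mathcal U_{\ge0},\mathcal U_{\gg0})$, where
$$\mathcal U_{\ge0}=\{u: u\ge0\},\qquad \mathcal U_{\gg0}=\{u: u\ge\varepsilon\mathbf 1\text{ for some }\varepsilon>0\}.$$
These assumptions restate BG1–BG3 in [5].

An *assessment* $B$ consists of a set $\operatorname{acc}(B)$ of acceptable options and a subset $\operatorname{des}(B)\subseteq\operatorname{acc}(B)$ of desirable ones. Inclusions, unions and intersections of assessments are taken componentwise. An assessment $M=(A,D)$ is an *AD-model* if:

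- **AD1.** $V\subseteq M$;
- **AD2.** $0\notin D$;
- **AD3.** $A$ and $D$ are convex cones;
- **AD4.** $A+D\subseteq D$.

Its *indifferent* options form the linear space $A\cap-A$. None of them is desirable, by AD2 and AD4. The letters $A$ and $D$ will always denote the components of the model called $M$.

An assessment $B$ is *consistent* if some AD-model includes it. Its closure $\operatorname{cl}(B)$ is then the least such model; otherwise we let $\operatorname{cl}(B)=\top:=(\mathcal U,\mathcal U)$. We write $B\vee B':=\operatorname{cl}(B\cup B')$, and call $B$ *consistent with* $B'$ if $B\vee B'\ne\top$.

### 2.2. Lower previsions

The *lower* and *upper previsions* of $M$ are the real functionals
$$\underline P_M(u)=\sup\{\alpha: u-\alpha\mathbf 1\in A\},\qquad \overline P_M(u)=-\underline P_M(-u).$$
Since $\underline P_M\le\overline P_M$, a lower prevision that dominates a linear functional is equal to it.

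For a convex cone $C\supseteq\mathcal U_{\ge0}$, let $\overline C=\{u: u+\varepsilon\mathbf 1\in C\text{ for all }\varepsilon>0\}$, which is again a convex cone. An AD-model whose acceptable options lie between $A$ and $\overline A$ has the same lower prevision as $M$.

We call $M$ *Archimedean* if $A=\overline A$. We call it *lean* if $D$ is as small as AD1 and AD4 allow, so
$$D=A+\mathcal U_{\gg0}=\{u:\underline P_M(u)>0\}.$$

## 3. Events and conditioning

An *event* $e$ acts on options by calling them off. We identify it with this map $u\mapsto eu$, and denote its kernel by $I_e$. We use the following consequences of the axioms E1–E8 and Proposition 3 in [5].

- **EV1.** Every event is linear, idempotent and monotone, and satisfies $e\mathbf 1\le\mathbf 1$. The identity $\mathrm{id}$ and the zero map are events.
- **EV2.** If $I_f\subseteq I_e$, then $e=ef=fe$. We then write $e\sqsubseteq f$.
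- **EV3.** For any events $e$ and $f$, there is an event $e\sqcap f$ with kernel $I_e+I_f$.

So events are determined by their kernels, and $e\sqsubseteq f$ implies that $e\mathbf 1=fe\mathbf 1\le f\mathbf 1$. Some of our results need one more property, adapted from the smooth projections of Alfsen and Shultz [3].

**Definition 1.** An event $e$ is *smooth* if for all $u\in I_e$ and $\varepsilon>0$ there is some $v\in I_e$ such that $v\ge0$ and $u+v+\varepsilon\mathbf 1\ge0$.

*Classical probability.* The options are the *gambles*, or bounded real maps, on a non-empty set $\mathcal X$. They are ordered pointwise, and $\mathbf 1$ is the constant $1$. A subset $E$ acts as an event through multiplication by its indicator $\mathbb I_E$. It is smooth, even with $\varepsilon=0$: take $v=\sup|u|\,(1-\mathbb I_E)$.

*Quantum probability.* The options are the Hermitian operators on a complex Hilbert space $\mathcal H$ of finite dimension $n$. They are ordered by positive semidefiniteness, and $\mathbf 1$ is the identity. A subspace $W$, with orthogonal projector $\Pi_W$, acts as the event $u\mapsto\Pi_Wu\Pi_W$. These events satisfy EV1–EV3. They are smooth, because for all $u\in I_W$ and $\varepsilon>0$,
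$$u+\lambda(\mathbf 1-\Pi_W)+\varepsilon\mathbf 1\ge0\quad\text{with }\lambda=\|u\|+\|u\|^2/\varepsilon.\tag{1}$$
Families of several orthogonal subspaces are also listed as events in [5]. We leave them out, as they can violate E6 there: deleting all off-diagonal entries annihilates no non-zero positive operator, so E6 would make this map the identity.

The occurrence of $e$ is expressed by the assessment $(I_e,\emptyset)$, which we also denote by $e$. An AD-model $M$ is consistent with $e$ if and only if $D\cap I_e=\emptyset$, and then
$$M\vee e=(A+I_e,\ D+I_e).$$

For a set of options $S$, let $S\Vert e=\{u: eu\in S\}$. The model $M$ is *conditionable* on $e$ if $0\notin A\Vert e+\mathcal U_{\gg0}$, or equivalently, if $-e\mathbf 1\notin A$. We collect such events in the set $\mathcal C_M$. For $e\in\mathcal C_M$, the conditional model
$$M|e:=\bigl(A\Vert e,\ D\Vert e\cup(A\Vert e+\mathcal U_{\gg0})\bigr)$$
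is an AD-model that accepts $I_e$ [5, Proposition 6 and Corollary 7]. The revision operator in [5] is
$$\mathrm R(M\mid e):=\begin{cases}M|e&\text{if }e\in\mathcal C_M\\ \operatorname{cl}(e)&\text{otherwise.}\end{cases}$$
The following facts are contained in [5] and its proofs. We include a short argument in the Appendix.

**Proposition 2.** *Let $M$ be an AD-model, and let $e\sqsubseteq f$ be events.*

1. *If $e\in\mathcal C_M$, then $f\in\mathcal C_M$.*
2. *If $M$ is consistent with $e$, then $e\in\mathcal C_M$.*
3. *$\mathrm R(M\mid e)\subseteq\mathrm R(M\mid f)\vee e$. In particular, $\mathrm R(M\mid e)\subseteq M\vee e$.*

## 4. Belief revision

The *expansion* of $M$ by an assessment $B$ is $M\vee B$. In De Cooman's formulation [6] (see also [4]), the AGM postulates for a revision operator $\mathrm R'$ require that for all AD-models $M$ and all assessments $B,B'$:

- **BR1.** $\mathrm R'(M\mid B)$ is an AD-model or $\top$;
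- **BR2.** $B\subseteq\mathrm R'(M\mid B)$;
- **BR3.** $\mathrm R'(M\mid B)\subseteq M\vee B$;
- **BR4.** $M\vee B\subseteq\mathrm R'(M\mid B)$ if $M$ is consistent with $B$;
- **BR5.** $\mathrm R'(M\mid B)$ is consistent if $B$ is;
- **BR6.** $\mathrm R'(M\mid B)=\mathrm R'(M\mid\operatorname{cl}(B))$;
- **BR7.** $\mathrm R'(M\mid B\cup B')\subseteq\mathrm R'(M\mid B)\vee B'$;
- **BR8.** $\mathrm R'(M\mid B)\vee B'\subseteq\mathrm R'(M\mid B\cup B')$ if $\mathrm R'(M\mid B)$ is consistent with $B'$.

The versions in [5] restrict $B$ and $B'$ to events, drop BR6, and replace $e\cup f$ by $e\sqcap f$, which has the same closure. They therefore follow from the ones above. In this restricted sense, $\mathrm R$ satisfies BR1–BR3, BR5 and BR7 [5, Proposition 8].

**Definition 3.** An AD-model $M$ is *compliant* if $\mathrm R(M\mid\cdot)$ also satisfies BR4 and BR8 for all events.

Every model $\mathrm R(M\mid f)$ accepts $I_f$, so expanding it by $e$ or by $e\sqcap f$ gives the same result. Compliance is therefore equivalent to
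$$\mathrm R(M\mid f)\subseteq\mathrm R(M\mid e)\ \text{ whenever }e\sqsubseteq f\text{ and }\mathrm R(M\mid f)\text{ is consistent with }e,\tag{2}$$
and BR4 is the case $f=\mathrm{id}$.

## 5. A revision operator that satisfies all the postulates

### 5.1. The main result

**Theorem 4.** *Assume EV1–EV3. There is an operator $\mathrm R^*$, defined for all AD-models and all assessments, such that:*

1. *$\mathrm R^*$ satisfies BR1–BR8;*
2. *$\mathrm R(M\mid e)\subseteq\mathrm R^*(M\mid e)$ for all AD-models $M$ and events $e$, with equality if $e\notin\mathcal C_M$.*

*If all events are smooth, then $\mathrm R^*$ can be chosen such that moreover, for every $M$ and every $e\in\mathcal C_M$ that is inconsistent with $M$:*

3. *$\mathrm R^*(M\mid e)$ has the same lower prevision as $M|e$;*
4. *in the classical case, and also whenever $M$ is Archimedean,*
$$\mathrm R^*(M\mid e)=\bigl(A\Vert e,\ (A\setminus-A)\Vert e\bigr).$$

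Statement 3 leaves out only those events in $\mathcal C_M$ for which BR3 and BR4 force every operator to return $M\vee e$. The proof uses the axiom of choice, but the expression in statement 4 involves no choices.

### 5.2. The construction

We first isolate a property of a family of updated models that allows us to extend it to all assessments.

**Definition 5.** A family $(N_e)_{e\in\mathcal C_M}$ of AD-models is *stable* if $I_e\subseteq\operatorname{acc}(N_e)$ for all $e\in\mathcal C_M$, and if $e\in\mathcal C_M$ and $N_e=N_f$ whenever $f\in\mathcal C_M$, $e\sqsubseteq f$ and $N_f$ is consistent with $e$.

**Proposition 6.** *For any AD-model $M$ and any stable family $(N_e)_{e\in\mathcal C_M}$, there is a map $\mathrm R^*(M\mid\cdot)$ on all assessments that satisfies BR1–BR8 at $M$, and whose values on events are*
$$\mathrm R^*(M\mid e)=\begin{cases}M\vee e&\text{if $M$ is consistent with $e$}\\ N_e&\text{if $M$ is inconsistent with $e$ and }e\in\mathcal C_M\\ \operatorname{cl}(e)&\text{if }e\notin\mathcal C_M.\end{cases}\tag{3}$$

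Next, we need stable families close to the conditional models. Call an AD-model *total* if it has the form $(T,T^+)$, with $T\cup-T=\mathcal U$ and $T^+=T\setminus-T$. Every AD-model is included in a total one with the same indifferent options (Lemma 14). We use such a total model to break ties.

**Proposition 7.** *Let $(T,T^+)$ be a total AD-model that includes $M$ and has the same indifferent options. For all $f\in\mathcal C_M$, let*
$$N_f:=\bigl((T\Vert f)\cap C_f,\ (T^+\Vert f)\cap C_f\bigr),\tag{4}$$
*where the cones $C_f$ all follow the same one of these rules:*

- *(a) $C_f=\mathcal U$;*
- *(b) $C_f=\overline{A\Vert f}$, provided that all events are smooth;*
- *(c) $C_f=A\Vert f$, in the classical case.*

*Then $M|f\subseteq N_f$ for all $f\in\mathcal C_M$, and the family is stable.*

The idea is that $N_f$ finds desirable whatever it accepts and is not indifferent to, which leaves few events consistent with it. The same mechanism is at work in [4, Proposition 5.1]. That result concerns initial models with no non-zero indifferent options, allows only events as input, and changes the background during revision. Here we have to deal with arbitrary indifferences, a fixed background and arbitrary inputs.

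### 5.3. Consequences

**Corollary 8.** *Let $\mathrm R^*$ be as in Theorem 4.*

1. *If $e\in\mathcal C_M$ and $M|e$ has a linear prevision, then $\mathrm R^*(M\mid e)$ has that same prevision. In particular, if $\underline P_M=P$ is linear and $P(e\mathbf 1)>0$, then $\mathrm R^*(M\mid e)$ has the prevision $u\mapsto P(eu)/P(e\mathbf 1)$.*
2. *Suppose that $\mathrm R^*$ satisfies Theorem 4(3). If an operator $\mathrm R'$ satisfies BR4 for events and $\mathrm R'(M\mid e)$ is an AD-model that includes $\mathrm R(M\mid e)$, then its lower prevision dominates that of $\mathrm R^*(M\mid e)$.*

So $\mathrm R^*$ gives Bayes' rule and Lüders' rule for precise models. For smooth events, it is also numerically the most conservative repair of $\mathrm R$.

Even the change forced by BR4 disappears if You first refine Your initial model, without altering its lower prevision.

**Corollary 9.** *Assume that all events are smooth. Every AD-model $M$ is included in an AD-model $M^\circ$ with the same lower prevision, and with the following property: some operator that satisfies BR1–BR8 revises $M^\circ$ by every $e\in\mathcal C_M$ to a model with the lower prevision of $M|e$. In the classical case, or if $M$ is Archimedean, we can take $M^\circ=(A,A\setminus-A)$, and this model is compliant.*

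For smooth events, therefore, no pattern of conditional lower previsions is in itself at odds with the postulates, whether or not it exhibits dilation.

### 5.4. The limits of the theorem

*Counterexample for lean outputs and for systems of spheres.* Let $\mathcal X=\{1,\dots,5\}$, and let $M$ be the lean model with
$$A=\{u: u_1+u_4+u_5\ge0\text{ and }u_2+u_3+u_5\ge0\}.$$
The events $F=\{1,2,3\}$, $F'=\{1,2,4\}$ and $E=\{1,2\}$ belong to $\mathcal C_M$. They are inconsistent with $M$, because $\mathbb I_{\{5\}}\in D$. Their conditional lower previsions are, respectively,
$$\min\{u_1,\tfrac12(u_2+u_3)\},\qquad\min\{\tfrac12(u_1+u_4),u_2\},\qquad\min\{u_1,u_2\}.$$
Let $\mathrm R'$ be any operator that reproduces them. Then $\mathrm R'(M\mid F)$ accepts $g=(1,-1,3,0,0)$, whose lower prevision there is $1$.

If $\mathrm R'(M\mid F)$ is lean, then it is consistent with $E$, since no gamble that vanishes on $E$ has a positive lower prevision. BR8 would then make $g$ acceptable in $\mathrm R'(M\mid E)$, where its lower prevision is $-1$. So Theorem 4(3) cannot be achieved with lean outputs, even from a lean initial model.

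Nor can $\mathrm R'$ come from a system of spheres [6, 9], meaning a chain of AD-models such that each revised model is the expansion of a member of the chain. Suppose that $\mathrm R'(M\mid F)=S\vee F$ and $\mathrm R'(M\mid F')=S'\vee F'$ with $S$ and $S'$ comparable. By the symmetry that swaps $1\leftrightarrow2$ and $3\leftrightarrow4$, we may assume that $S\subseteq S'$. Now $S$ accepts some $h$ that agrees with $g$ on $F$. So $\mathrm R'(M\mid F')$ accepts $h$, although its lower prevision there is at most $h_2=-1$. For other logics in which AGM operators need not come from a ranking, see [8]. ∎

*Counterexample for keeping the acceptable options in the quantum case.* In $\mathcal H=\mathbb C^4$, let $\Pi_k=|k\rangle\langle k|$, $X_{jk}=|j\rangle\langle k|+|k\rangle\langle j|$ and $b=\Pi_1-\Pi_2$. Let $A$ consist of all
$$u=s-\alpha\Pi_3+\beta(b+X_{13})+\gamma X_{34}\quad\text{with }s\ge0\text{ and }\alpha,\beta,\gamma\ge0.$$
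Then $u_{11}=s_{11}+\beta$, $u_{22}=s_{22}-\beta$ and $u_{44}=s_{44}$. If these three entries vanish, then $u\in\mathbb R\Pi_3+\mathbb R_{\ge0}X_{34}$. They do vanish when $\pm u\in A$, so $A\cap-A=\mathbb R\Pi_3$, and $M=(A,A\setminus-A)$ is an AD-model.

This model is inconsistent with every proper subspace $W$. Indeed, take a unit vector $\psi\perp W$. If $|\psi\rangle\langle\psi|\ne\Pi_3$, then this projector lies in $D\cap I_W$, and otherwise $X_{34}$ does. So $\mathrm R$ satisfies BR4 at $M$.

Let $F$ and $E$ be spanned by the first three and the first two basis vectors; both belong to $\mathcal C_M$. If $u\in(A\Vert F)\cap I_E$, then the observation above gives $\Pi_Fu\Pi_F\in\mathbb R\Pi_3$, so $-u\in A\Vert F$. Every AD-model with acceptable options $A\Vert F$ is therefore consistent with $E$, and its expansion by $E$ accepts $b=(b+X_{13})-X_{13}$.

But $b\notin A\Vert E$: a representation of $b$ as above would need $\beta=1$, $s_{11}=0$ and $s_{13}=-1$, contradicting $s\ge0$. So no operator that satisfies BR8 has both $A\Vert F$ and $A\Vert E$ as its revised sets of acceptable options. Theorem 4(4) therefore does not extend to all quantum models. ∎

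*Counterexample for events that are not smooth.* Order $\mathbb R^5$ pointwise, and take as events the chain $0\sqsubseteq e\sqsubseteq f\sqsubseteq\mathrm{id}$, where
$$fu=(u_1,u_2,u_3,u_4,0),\qquad eu=(m,m,u_3,0,0),\qquad m=\tfrac12(u_1+u_2).$$
These satisfy EV1–EV3. Let $M$ be the lean model with $A=\{u: u_1+u_3+u_5\ge0\text{ and }u_2+u_5\ge0\}$. Both $f$ and $e$ belong to $\mathcal C_M$ and are inconsistent with $M$. Their conditional lower previsions are $\min\{\frac12(u_1+u_3),u_2\}$ and $\min\{\frac12(m+u_3),m\}$.

Let $N\supseteq M|f$ be an AD-model with the same lower prevision as $M|f$. An element $(t,-t,0,x,y)$ of $I_e$ has a negative lower prevision in $N$ if $t\ne0$, and is indifferent if $t=0$. So $N$ is consistent with $e$. But $N$ accepts $(-1,0,1,0,0)$, whose lower prevision in $M|e$ is $-\frac12$. Hence statements 1–3 of Theorem 4 cannot hold together for these events. ∎

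## 6. Special case: classical probability

We return to the unmodified operator $\mathrm R$. For gambles, BR4 is its only obstacle.

**Theorem 10.** *For any AD-model $M$ of gambles on any non-empty set $\mathcal X$, the following are equivalent:*

1. *$M$ is compliant;*
2. *$\mathrm R$ satisfies BR4 at $M$;*
3. *$M\subseteq M|E$ for every event $E$ such that $1-\mathbb I_E\notin D$.*

*If $M$ is lean, they are also equivalent to:*

4. *$\mathbb I_EA\subseteq A$ for every event $E$ such that $\overline P_M(\mathbb I_E)=1$.*

*If $M$ is lean and $\mathcal X$ is finite, they are also equivalent to:*

5. *the cone $A$ is generated by the non-negative gambles together with gambles that are non-positive on $Z=\{x:\underline P_M(\mathbb I_{\{x\}})=0\}$.*

Statement 5 says that Your acceptance of a gamble never relies on a gain at an outcome of lower probability zero.

Now consider a *coherent full conditional prevision*. This is a family of linear functionals $P(\cdot|B)$, one for each non-empty $B\subseteq\mathcal X$, such that $\inf_Bg\le P(g|B)\le\sup_Bg$ and
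$$P(\mathbb I_Cg|B)=P(g|B\cap C)\,P(\mathbb I_C|B)\quad\text{whenever }B\cap C\ne\emptyset.$$
We write $P$ for $P(\cdot|\mathcal X)$, and $P(E)$ for $P(\mathbb I_E)$. The model $M_P$ associated with it in [5, Section 8] is the lean model whose acceptable gambles are generated by the non-negative ones and by
$$\mathcal L=\{h: h=\mathbb I_Bh\text{ and }P(h|B)>0\text{ for some non-empty }B\}.$$

**Corollary 11.** *The model $M_P$ is compliant if and only if $P(\{x\})=0$ for at most one $x\in\mathcal X$. In particular, $\mathrm R$ violates BR4 at every $M_P$ when $\mathcal X$ is uncountable. In all cases, $\mathrm R^*(M_P\mid E)$ has the prevision $P(\cdot|E)$ for every non-empty $E$.*

*Counterexample for [5, Proposition 23].* That proposition states that every $M_P$ is compliant. Let $\mathcal X=\{1,2,3\}$, and let $P(\cdot|B)$ be concentrated on $1$ if $1\in B$, and uniform on $B$ otherwise. The desirable gambles are those with $g_1>0$, so $E=\{1,2\}$ is consistent with $M_P$. The gamble $(0,-1,2)$ lies in $\mathcal L$, but its called-off version $(0,-1,0)$ is not acceptable. So BR4 fails.

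The error lies in the necessity part of [5, Proposition 21]. Its proof draws a conclusion from the fact that a gamble vanishing outside $B$ has a non-negative supremum over $E$, but this is automatic unless $E\subseteq B$. ∎

## 7. Special case: quantum probability

For a non-empty closed convex set $K$ of density operators, let $M_K$ be the lean model with
$$A=\{u:\operatorname{Tr}(\rho u)\ge0\text{ for all }\rho\in K\},$$
and let $Z_K=\bigcup_{\rho\in K}\ker\rho$.

**Theorem 12.** *Let $\mathcal H$ have finite dimension $n$, with its subspaces as events.*

1. *A lean model $M$ is compliant if and only if $\mathrm R$ satisfies BR4 at $M$, if and only if $\Pi_WA\Pi_W\subseteq A$ whenever $\overline P_M(\Pi_W)=1$.*
2. *The model $M_K$ is compliant if and only if at least one of the following holds:*
   - *(a) all members of $K$ have the same kernel;*
   - *(b) $n\le2$;*
   - *(c) $K$ has an invertible member, $Z_K$ is a linear subspace, and $\Pi_W\rho\Pi_W/\operatorname{Tr}(\rho\Pi_W)\in K$ for all $\rho\in K$ and all subspaces $W\supseteq Z_K^\perp$ with $\operatorname{Tr}(\rho\Pi_W)>0$.*

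The second counterexample in Section 5.4 shows that, unlike in the classical case, BR4 does not imply compliance for models that are not lean.

**Corollary 13.** *If $n\ge3$, $M_K$ is compliant and $K$ contains two distinct pure states, then $K$ contains all density operators.*

In particular, suppose that all You know is that the state lies in a subspace $S$ with $1<\dim S<n$. Then conditioning Your model violates BR4. The corresponding classical models are all compliant [5, Proposition 15]. This reflects the difference between intersecting and projecting subspaces, which has been studied as a form of revision in quantum logic [7, 12].

## 8. Conclusion

All eight postulates can be satisfied, for all AD-models and all inputs, by an operator that gives up nothing that conditioning yields. For smooth events, the only numerical change needed is the one that BR4 prescribes. Dilation does not account for the conflict between conditioning and the postulates: it can coexist with them (Corollary 9), and they can fail for precise models (Corollary 11).

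The operator we have constructed is not unique. On some inputs that are not events it picks a total model, as maxichoice revision does [2]. We have not investigated whether a more cautious choice is possible there.

## Appendix A. Proofs

### A.1. For Section 3

*Proof of the claims about quantum events.* EV1 is clear. If $I_F\subseteq I_E$, then $\Pi_E(\mathbf 1-\Pi_F)\Pi_E=0$, so $E\subseteq F$, which gives EV2.

Each event $W$ is an orthogonal projection for the trace inner product, and its range consists of the operators supported on $W$. The ranges for $E$ and $F$ intersect in the range for $E\cap F$. Taking orthogonal complements gives EV3.

For (1), let $y\in W$ and $z\perp W$. Since $\langle y,uy\rangle=0$,
$$\langle y+z,u(y+z)\rangle\ge-2\|u\|\|y\|\|z\|-\|u\|\|z\|^2\ge-\varepsilon\|y\|^2-\lambda\|z\|^2.\qquad\square$$

*Proof of Proposition 2.* (1) If $-f\mathbf 1\in A$, then $-e\mathbf 1\ge-f\mathbf 1$ gives $-e\mathbf 1\in A$.

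(2) If $-e\mathbf 1\in A$, then $\mathbf 1-e\mathbf 1\in D\cap I_e$.

(3) This is trivial if $e\notin\mathcal C_M$. Otherwise $f\in\mathcal C_M$. Let $S$ be $A$ or $D$, and let $u\in S\Vert e$. Then $feu=eu\in S$, so $u=eu+(u-eu)\in S\Vert f+I_e$. Hence every AD-model that includes $M|f$ and accepts $I_e$ also includes $M|e$. For the last claim, note that $\mathrm R(M\mid\mathrm{id})=M$. $\square$

### A.2. For Section 5

The following lemma is the standard argument for extending a vector preorder to a total one.

**Lemma 14.** *Every AD-model is included in a total AD-model with the same indifferent options. A total AD-model includes every assessment that it is consistent with.*

*Proof.* Let $L=A\cap-A$. By Zorn's lemma, there is a maximal convex cone $T\supseteq A$ with $T\cap-T=L$. Suppose that $u\notin T\cup-T$. If $t+\lambda u=-(t'+\lambda'u)$ with $t,t'\in T$ and $\lambda,\lambda'\ge0$, then $\lambda=\lambda'=0$, since otherwise $-u\in T$. So the larger cone $T+\mathbb R_{\ge0}u$ also meets its negative in $L$, a contradiction. Hence $T\cup-T=\mathcal U$. As $D\subseteq A\setminus L\subseteq T^+$, the pair $(T,T^+)$ is a total AD-model that includes $M$.

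Now let an AD-model $N$ include a total model $(T,T^+)$. If $N$ accepted some $u\notin T$, then $-u\in T^+$ would make $0$ desirable in $N$. So $\operatorname{acc}(N)=T$, and then $\operatorname{des}(N)\subseteq T\setminus-T$. Thus $N=(T,T^+)$, which proves the second claim. $\square$

*Proof of Proposition 6.* We begin with an observation:
$$\text{if $f\in\mathcal C_M$ and $N_f$ is consistent with an event $e$, then $e,\ e\sqcap f\in\mathcal C_M$ and $N_{e\sqcap f}=N_f$.}\tag{5}$$
Indeed, $N_f\vee e$ accepts $I_e+I_f$, so $N_f$ is consistent with $e\sqcap f\sqsubseteq f$. Stability and Proposition 2(1) then give (5).

Fix a well-ordering of the total AD-models. For an AD-model $B$, call $f\in\mathcal C_M$ a *witness* if $I_f\subseteq\operatorname{acc}(B)$ and $N_f$ is consistent with $B$. If $f$ and $f'$ are both witnesses, then $N_f$ is consistent with $f'$ and $N_{f'}$ with $f$. So $N_f=N_{f\sqcap f'}=N_{f'}$ by (5).

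Define $r(B)$ by the first of the following clauses that applies.

- **(I)** If $M$ is consistent with $B$, let $r(B)=M\vee B$.
- **(II)** If $I_e\subseteq\operatorname{acc}(B)$ for some event $e\notin\mathcal C_M$, let $r(B)=B$.
- **(III)** If $B$ has a witness $f$, let $r(B)=N_f\vee B$.
- **(IV)** Otherwise, let $r(B)$ be the first total model that includes $B$ and has the same indifferent options. It exists by Lemma 14.

In each case, $r(B)$ is an AD-model that includes $B$. We claim that for all AD-models $B\subseteq B'$,
$$\text{if $r(B)$ is consistent with $B'$, then }r(B')=r(B)\vee B'.\tag{6}$$

If $r(B)$ is given by (I), then $M$ is consistent with $B'$, and $r(B')=M\vee B'=r(B)\vee B'$. In the three remaining cases, $M$ is inconsistent with $B$, so (I) does not apply to $B'$ either.

If $r(B)$ is given by (II), then so is $r(B')$, and $r(B')=B'=r(B)\vee B'$.

If $r(B)$ is given by (III) with witness $f$, then $N_f$ is consistent with $B'$, so $f$ is a witness for $B'$. Moreover, $N_f$ is consistent with every event whose kernel $B'$ accepts, so (5) rules out (II) for $B'$. Hence $r(B')=N_f\vee B'=r(B)\vee B'$.

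If $r(B)$ is given by (IV), then $B\subseteq B'\subseteq r(B)$ by Lemma 14, so these three models have the same indifferent options. Since kernels are linear spaces, $B$ and $B'$ accept the same kernels. So (II) does not apply to $B'$, and any witness for $B'$ would be one for $B$. Thus $r(B')$ is given by (IV) too. Every total model eligible for $B'$ is eligible for $B$, and $r(B)$ is eligible for $B'$. Hence $r(B')=r(B)=r(B)\vee B'$. This proves (6).

Let $r(\top)=\top$, and let $\mathrm R^*(M\mid B)=r(\operatorname{cl}(B))$ for every assessment $B$. Then BR1, BR2, BR5 and BR6 hold by construction. BR3 and BR4 follow from (I), as BR3 is trivial when $M\vee B=\top$.

If $\mathrm R^*(M\mid B)\vee B'=\top$, then BR7 is trivial and BR8 does not apply. Otherwise, $\operatorname{cl}(B)\subseteq\operatorname{cl}(B\cup B')$ are AD-models, and the latter is consistent with $r(\operatorname{cl}(B))$. Now (6) gives $\mathrm R^*(M\mid B\cup B')=\mathrm R^*(M\mid B)\vee B'$, which proves both postulates.

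It remains to check (3). Its first line is clause (I). If $e\notin\mathcal C_M$, then $M$ is inconsistent with $e$ by Proposition 2(2), so either $\operatorname{cl}(e)=\top$ or (II) applies. This gives the third line. Finally, let $e\in\mathcal C_M$ be inconsistent with $M$. Then $\operatorname{cl}(e)\subseteq N_e$, so $e$ is a witness for $\operatorname{cl}(e)$, and (5) rules out (II). Clause (III) then yields $N_e$. $\square$

*Proof of Proposition 7.* Let $L=A\cap-A=T\cap-T$. Then $\mathcal U$ is the disjoint union of $T^+$, $L$ and $-T^+$.

Under each rule, $C_f$ is a convex cone that includes $A\Vert f$. So $N_f$ satisfies AD2–AD4, its acceptable options include $A\Vert f\supseteq\mathcal U_{\ge0}\cup I_f$, and its desirable options include $D\Vert f$. Since $f\in\mathcal C_M$, we have $f\mathbf 1\in A\setminus L\subseteq T^+$. If $v\ge\varepsilon\mathbf 1$ with $\varepsilon>0$, then $fv\ge\varepsilon f\mathbf 1$, so $fv\in T^+$ and $v\in\operatorname{des}(N_f)$. Hence $N_f$ satisfies AD1, and by AD4 it includes $M|f$.

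For stability, let $e\sqsubseteq f$ and suppose that $N_f$ is consistent with $e$. This means that
$$fw\notin T^+\quad\text{for all }w\in I_e\cap C_f.\tag{7}$$

We first show that $I_e\subseteq C_f$. This is trivial under rule (a). For the other rules, consider any $v\in I_e$ with $v\ge0$. Then $v\in A\Vert f\subseteq C_f$, so (7) gives $fv\in T\setminus T^+=L$. Therefore $-v\in A\Vert f$. Now take $u\in I_e$ and $\varepsilon>0$. Smoothness provides such a $v$ with $u+v+\varepsilon\mathbf 1\ge0$, so
$$u+\varepsilon\mathbf 1=(u+v+\varepsilon\mathbf 1)-v\in A\Vert f.$$
This settles rule (b). In the classical case we may take $\varepsilon=0$, which settles rule (c).

We can now apply (7) to both $w$ and $-w$, and find that $fw\in L$ for all $w\in I_e$. Taking $w=u-eu$ gives
$$fu-eu\in L\quad\text{for all }u\in\mathcal U.$$
The sets $A$, $T$ and $T^+$ are invariant under adding elements of $L$. Hence $A\Vert e=A\Vert f$, $T\Vert e=T\Vert f$ and $T^+\Vert e=T^+\Vert f$. The first equality shows that $-\mathbf 1\notin A\Vert e$, so $e\in\mathcal C_M$, and also that $C_e=C_f$. Therefore $N_e=N_f$. $\square$

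*Proof of Theorem 4.* For each $M$, apply Proposition 6 to the family (4). Use rule (c) in the classical case, rule (b) in the other cases where all events are smooth, and rule (a) otherwise. Each postulate involves only one initial model, so statement 1 holds. Statement 2 follows from (3), Proposition 2(3) and $M|e\subseteq N_e$.

Under rules (b) and (c), we have $A\Vert e\subseteq\operatorname{acc}(N_e)\subseteq\overline{A\Vert e}$, which gives statement 3.

Suppose that $M$ is Archimedean and $u\in\overline{A\Vert e}$. Then $eu+\varepsilon\mathbf 1\ge eu+\varepsilon e\mathbf 1\in A$ for all $\varepsilon>0$, so $eu\in A$. Hence $C_e=A\Vert e$ in both cases of statement 4. Since $A\subseteq T$ and $A\cap T^+=A\setminus-A$, the model (4) is then the one stated. $\square$

*Proof of Corollary 8.* (1) By BR5 and Theorem 4(2), $\mathrm R^*(M\mid e)$ is an AD-model that includes $M|e$. Its lower prevision therefore dominates the linear prevision of $M|e$, and so equals it.

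If $\underline P_M=P$ is linear and $P(e\mathbf 1)>0$, then $e\in\mathcal C_M$, and $e(u-\alpha\mathbf 1)\in A$ for all $\alpha<P(eu)/P(e\mathbf 1)$. So the lower prevision of $M|e$ dominates the linear functional $P(e\,\cdot)/P(e\mathbf 1)$, and hence equals it.

(2) If $M$ is consistent with $e$, then BR4 gives $\mathrm R'(M\mid e)\supseteq M\vee e=\mathrm R^*(M\mid e)$. Otherwise, $\mathrm R^*(M\mid e)$ has the same lower prevision as $\mathrm R(M\mid e)\subseteq\mathrm R'(M\mid e)$. $\square$

*Proof of Corollary 9.* Take the family used in the proof of Theorem 4, and let $M^\circ=N_{\mathrm{id}}$. It includes $M$ and has the same lower prevision.

If $M^\circ$ accepts $-e\mathbf 1$, then $e\mathbf 1\in T\cap-T$, so $-e\mathbf 1\in A$. Hence $\mathcal C_{M^\circ}=\mathcal C_M$, and we can apply Proposition 6 to $M^\circ$ with the same stable family. If $M^\circ$ is consistent with $e$, then stability gives $N_e=M^\circ$, so $M^\circ\vee e=N_e$. The resulting operator therefore revises $M^\circ$ to $N_e$ for *all* $e\in\mathcal C_M$, and $N_e$ has the lower prevision of $M|e$.

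In the classical and Archimedean cases, $M^\circ=(A,A\setminus-A)$ and $N_e=M^\circ|e$. The operator then agrees with $\mathrm R(M^\circ\mid\cdot)$ on all events, so $M^\circ$ is compliant. $\square$

### A.3. For Sections 6 and 7

**Lemma 15.** *Let $M$ be any AD-model in the classical case, or a lean one in the quantum case.*

1. *$M$ is consistent with $e$ if and only if $\mathbf 1-e\mathbf 1\notin D$.*
2. *If $\mathrm R$ satisfies BR4 at $M$, then $M$ is compliant.*
3. *If $M$ is lean, then $\mathrm R$ satisfies BR4 at $M$ if and only if $eA\subseteq A$ whenever $\overline P_M(e\mathbf 1)=1$.*

*Proof.* (1) Necessity holds because $\mathbf 1-e\mathbf 1\in I_e$. For sufficiency, suppose that $u\in D\cap I_e$. In the classical case, $\lambda(\mathbf 1-e\mathbf 1)\ge u$ for some $\lambda>0$, so $\mathbf 1-e\mathbf 1\in D$.

In the quantum case, leanness gives $u-2\varepsilon\mathbf 1\in A$ for some $\varepsilon>0$. Adding the inequality (1) for $-u$ gives $\lambda(\mathbf 1-e\mathbf 1)-\varepsilon\mathbf 1\in A$, where $\lambda>0$. So again $\mathbf 1-e\mathbf 1\in D$.

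(2) We verify condition (2) from Section 4. Let $e\sqsubseteq f$, with $\mathrm R(M\mid f)$ consistent with $e$. If $f\notin\mathcal C_M$, then $\mathrm R(M\mid f)=\operatorname{cl}(f)\subseteq\operatorname{cl}(e)\subseteq\mathrm R(M\mid e)$.

So let $f\in\mathcal C_M$. Then also $e\in\mathcal C_M$, for otherwise $-e\mathbf 1\in A\Vert f$, and $\mathbf 1-e\mathbf 1\in I_e$ would be desirable in $M|f$.

Let $E\subseteq F$ be the subsets or subspaces that correspond to $e$ and $f$. Let $g$ be the event $E\cup(\mathcal X\setminus F)$ in the classical case, and $E\oplus F^\perp$ in the quantum case. Then
$$gf=e,\qquad e\sqsubseteq g,\qquad\mathbf 1-g\mathbf 1=f\mathbf 1-e\mathbf 1.$$
The option $f\mathbf 1-e\mathbf 1$ lies in $I_e$ and is fixed by $f$. It cannot belong to $D$, as it would then lie in $(D\Vert f)\cap I_e$. By statement 1, $M$ is consistent with $g$, so BR4 gives $M\subseteq M|g$.

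If $u\in A\Vert f$, then $fu\in A\subseteq A\Vert g$, so $eu=gfu\in A$. Hence $A\Vert f\subseteq A\Vert e$.

If $u\in D\Vert f$, then $fu$ is desirable in $M|g$. So either $eu=gfu\in D$, or $eu-\varepsilon g\mathbf 1\in A$ for some $\varepsilon>0$. In the second case $e(u-\varepsilon\mathbf 1)\in A$, because $e\mathbf 1\le g\mathbf 1$. In both cases $u$ is desirable in $M|e$. Together, these inclusions give $M|f\subseteq M|e$.

(3) For lean $M$, statement 1 says that $M$ is consistent with $e$ exactly when $\overline P_M(e\mathbf 1)=1$. For such $e$, the inclusion $M\subseteq M|e$ is equivalent to $A\subseteq A\Vert e$, since $D=A+\mathcal U_{\gg0}$. $\square$

*Proof of Theorem 10.* Lemma 15 gives the equivalence of statements 1–3, and of 1–4 for lean models. Now let $M$ be lean and $\mathcal X$ finite.

Assume statement 4. For $x\in Z$, the event $\mathcal X\setminus\{x\}$ has upper probability one, so setting the value at $x$ to zero preserves $A$. Given $g\in A$, do this at every $x\in Z$ where $g(x)>0$. The result $h\in A$ is non-positive on $Z$, and $g-h\ge0$. This proves statement 5.

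Conversely, assume statement 5 and let $\overline P_M(\mathbb I_E)=1$. Then $\mathcal X\setminus E\subseteq Z$. So multiplication by $\mathbb I_E$ keeps the non-negative generators non-negative, and can only increase the others. Hence $\mathbb I_EA\subseteq A$. $\square$

*Proof of Corollary 11.* We first show that $A$ contains no non-zero gamble $g\le0$. Such a gamble would dominate a non-empty sum of elements $h_k=\mathbb I_{B_k}h_k$ of $\mathcal L$, with $P(h_k|B_k)>0$. With $B=\bigcup_kB_k$, we would then get
$$0\ge P(g|B)\ge\sum_kP(h_k|B_k)P(\mathbb I_{B_k}|B)>0,$$
because the non-negative numbers $P(\mathbb I_{B_k}|B)$ sum to at least one. So $M_P$ is conditionable on every non-empty $E$.

Since $\mathbb I_E(g-\alpha)\in\mathcal L$ for $\alpha<P(g|E)$, the lower prevision of $M_P|E$ dominates $P(\cdot|E)$, and so equals it. The last claim now follows from Corollary 8(1). Taking $E=\mathcal X$ shows that $M_P$ has the prevision $P$. By Theorem 10, it is compliant if and only if $\mathbb I_EA\subseteq A$ whenever $P(E)=1$.

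Suppose that two distinct outcomes $x$ and $y$ have probability zero. We may assume that $P(\mathbb I_{\{y\}}|\{x,y\})\ge\frac12$. Then $h=2\mathbb I_{\{y\}}-\mathbb I_{\{x\}}\in\mathcal L$. The event $E=\mathcal X\setminus\{y\}$ has probability one, but $\mathbb I_Eh=-\mathbb I_{\{x\}}\notin A$. So BR4 fails. This case always occurs for uncountable $\mathcal X$, since only countably many outcomes can have positive probability.

Suppose instead that at most one outcome has probability zero. An event $E\ne\mathcal X$ with $P(E)=1$ is then of the form $\mathcal X\setminus\{z\}$, where $z$ is that outcome. Let $h=\mathbb I_Bh$ with $P(h|B)>0$. If $B=\{z\}$, then $\mathbb I_Eh=0$. Otherwise $P(B)>0$, so $P(\mathbb I_Eh)=P(h)=P(h|B)P(B)>0$ and $\mathbb I_Eh\in\mathcal L$. Hence $\mathbb I_EA\subseteq A$. $\square$

*Proof of Theorem 12.* Statement 1 follows from Lemma 15. For statement 2, let $\Gamma=\{t\rho:t\ge0,\ \rho\in K\}$. This convex cone is closed, because $K$ is compact and does not contain $0$. So $A$ and $\Gamma$ are each other's dual cones, and
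$$\Pi_WA\Pi_W\subseteq A\iff\Pi_W\Gamma\Pi_W\subseteq\Gamma.$$
Moreover, $\overline P_{M_K}(\Pi_W)=\max_{\rho\in K}\operatorname{Tr}(\rho\Pi_W)$ equals $1$ exactly when $W^\perp\subseteq\ker\rho$ for some $\rho\in K$.

For $\psi\ne0$, let $Q_\psi$ be the projector onto $\psi^\perp$. Each $\Pi_W$ is the product of the $Q_\psi$ over an orthonormal basis of $W^\perp$. By statement 1, $M_K$ is therefore compliant if and only if
$$Q_\psi\Gamma Q_\psi\subseteq\Gamma\quad\text{for all non-zero }\psi\in Z_K.\tag{8}$$

Each of (a)–(c) implies (8). Under (a), $Q_\psi\rho Q_\psi=\rho$ for all $\rho\in K$. Under (b), a density operator that annihilates some $\psi\ne0$ must be the rank-one projector $Q_\psi$. So $Q_\psi\in K$, and every $Q_\psi\rho Q_\psi$ is a non-negative multiple of it. Under (c), take $W=\psi^\perp$.

Conversely, assume that (8) holds and that (a) and (b) fail. Let $J=\bigcap_{\rho\in K}\ker\rho$. As the dimension is finite, $J$ is already the intersection of finitely many of these kernels. The average $\sigma\in K$ of the corresponding members has kernel $J$. Because (a) fails, some $\rho_0\in K$ has a larger kernel, which contains a unit vector $\phi\perp J$.

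Suppose that $J$ contains a unit vector $\nu$. Then $\psi=\phi+\nu\in\ker\rho_0$ and $Q_\psi\nu=\frac12(\nu-\phi)$, so
$$\langle\nu,Q_\psi\sigma Q_\psi\nu\rangle=\tfrac14\langle\phi,\sigma\phi\rangle>0.$$
This contradicts (8), because every member of $\Gamma$ annihilates $\nu$. Hence $J=\{0\}$, and $\sigma$ is invertible.

Next, let $\psi,\chi\in Z_K$ be linearly independent, and let $\Pi$ be the projector onto $\{\psi,\chi\}^\perp$. It is non-zero, since $n\ge3$. We use von Neumann's alternating projections. The operator $Q_\psi Q_\chi$ is the identity on the range of $\Pi$. On the plane spanned by $\psi$ and $\chi$, it is a product of two distinct rank-one projectors, so its norm there is less than one. Hence $(Q_\psi Q_\chi)^m\to\Pi$.

By (8) and the closedness of $\Gamma$, we find that $\Pi\sigma\Pi\in\Gamma$. This operator is non-zero and annihilates the whole plane, so the plane lies in $Z_K$. As $Z_K$ is also closed under scalar multiplication, it is a linear subspace.

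Finally, if $W\supseteq Z_K^\perp$, then $W^\perp\subseteq Z_K$. Applying (8) along an orthonormal basis of $W^\perp$ gives $\Pi_W\Gamma\Pi_W\subseteq\Gamma$. So (c) holds. $\square$

*Proof of Corollary 13.* Cases (a) and (b) of Theorem 12(2) are excluded, so (c) holds. The subspace $Z_K$ contains two distinct hyperplanes, and therefore equals $\mathcal H$. Conditioning an invertible member of $K$ on each one-dimensional subspace shows that $K$ contains every pure state. By convexity, it contains every density operator. $\square$
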